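# Infinitely Deep Residual Networks with Hard Routing or Quantization: A Gaussian Process Plus White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theorems for wide and deep residual networks assume Lipschitz blocks. This excludes top-$k$ mixtures of experts and quantized activations, for which the covariance equation loses uniqueness. We determine the limit at initialization for such blocks. With width $n$, depth $L$ and branch multipliers of order $L^{-1/2}$, the covariance of two inputs $a,b$ converges at rate $n^{-1/2}+\sqrt{\log L/L}+(L\|a-b\|)^{-1}$, whatever the relative size of $n$ and $L$. The limiting kernel jumps on the diagonal. An explicit positive fraction of the output variance is therefore white noise, even when the weights are held fixed, and no function with Lipschitz constant $o(L)$ can approximate this part. We also resolve the structure of the noise. For inputs at distance of order $1/L$, the kernel stays random at infinite width and is given by the cutting times of an isotropic Mondrian (STIT) tessellation. The main tool is a supermartingale built from the area spanned by two hidden states.

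## 1 Introduction

Large-size limits are a standard way to understand what a neural architecture computes at initialization. For residual networks with Lipschitz blocks, the picture is clear. If each branch is multiplied by $L^{-1/2}$, the covariance of the hidden states follows an ordinary differential equation (ODE), the limiting kernel is continuous, and the width and depth limits commute [9, 10, 11].

Two widely used kinds of block are discontinuous. A sparse mixture of experts (MoE) sends each input to the experts with the $k$ largest router scores [7, 21]. A quantized activation takes finitely many values. For quantized feedforward networks, Blumenfeld, Gilboa and Soudry [3] showed that correlations between inputs survive for only a bounded number of layers. They raised the possibility that residual connections remove this obstruction. For MoE models, small numerical differences are observed to change a substantial fraction of the routing decisions [15]. Both lead to one question: *does a residual network with discontinuous blocks have an infinite width and depth limit, and what kind of function is it?*

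We answer this question at initialization.

1. The limit exists, and width and depth commute. The error bound holds for general scaling sequences and remains effective down to input distances of order $1/L$ (Theorem 1).
2. The limit is a Gaussian field with a continuous kernel plus independent white noise. The noise level solves a scalar equation and does not depend on width, depth or expert size (Theorem 2).
3. At input scale $1/L$, the network acts as a random decision tree with oblique cuts, whose law we identify (Theorem 3).

| Work | Network | Blocks | Limiting kernel |
|---|---|---|---|
| [10, 11] | residual | ReLU | continuous |
| [3] | feedforward, width first | quantized | forgets the inputs |
| This paper, $\lVert a-b\rVert\gg1/L$ | residual | top-$k$, quantized | continuous plus white noise |
| This paper, $\lVert a-b\rVert\asymp1/L$ | residual | top-$k$, quantized | random, tree-structured |

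*Table 1: Infinite-depth limits of the covariance at initialization.*

The proofs are in the appendix.

## 2 Related Work

- *Infinite depth with Lipschitz blocks.* Diffusion limits at fixed width appear in [16, 20]. The covariance ODE was derived in [9] by taking width to infinity first. Hayou and Yang [10] proved that the two limits commute, and Hayou [11] extended this to general scaling sequences. Controlled residual networks are treated in [5]. These results use Lipschitz continuity to propagate errors through depth.

- *Discontinuous blocks.* At fixed depth, step activations give rough Gaussian limits whose kernels are still continuous [6, 18]. Jiang et al. [12] derive a dynamical mean-field description of MoE training with multipliers $1/L$ and a growing number of experts. Soltanalian [22] analyzes route changes in quantized residual computations when score ties are isolated and transversal. In our regime, the number of layers in which two nearby inputs are routed differently grows with depth.

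- *Rough random flows.* In the Kraichnan model of turbulence, particles started arbitrarily close together separate in finite time. This is called spontaneous stochasticity [2, 13], and Theorem 2 is its counterpart for networks. The selection of solutions of a non-Lipschitz ODE by small noise was studied in [1]. Those works concern continuous-time Gaussian noise. In a network, separation begins with rare finite jumps, and the estimates must be uniform in the dimension.

- *Random tessellations.* The process in Theorem 3 is the STIT tessellation of Nagel and Weiss [17]. Its axis-aligned version is the Mondrian process [8]; see [19] for the connection.

## 3 Setup and Definitions: Blocks with Jumps

**The network.** Inputs lie on the unit sphere $\mathbb S^{d-1}$, with $d\ge2$ fixed. A *block* is a measurable map $\psi:\mathbb R^p\to\mathbb R^N$. We study the pre-normalized residual network

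$$
X_0(a)=\frac{W_{in}a}{\sqrt n},\qquad
X_l(a)=X_{l-1}(a)+\frac{\alpha_l}{\sqrt n}\,W_l\,\psi\!\left(A_l\frac{X_{l-1}(a)}{\|X_{l-1}(a)\|}\right),\quad 1\le l\le L. \tag{1}
$$

The scaling factors $\alpha_l$ are positive, and we write

$$
t_l=\sum_{j\le l}\alpha_j^2,\qquad T=t_L,\qquad h=\max_l\alpha_l^2 .
$$

We keep $T$ fixed and assume $h\le1/2$. Infinite depth means $h\to0$. Uniform scaling has $\alpha_l^2=h=T/L$.

The output is $f(a)=\langle v,X_L(a)\rangle/\sqrt{1+T}$. All entries of $W_{in}\in\mathbb R^{n\times d}$, $A_l\in\mathbb R^{p\times n}$, $W_l\in\mathbb R^{n\times N}$ and $v\in\mathbb R^n$ are independent standard Gaussians. For the vectors $\sqrt nX_l$, this is the usual architecture with RMS normalization and fan-in initialization.

We track the covariance and the distance between normalized states:

$$
q_l(a,b)=\langle X_l(a),X_l(b)\rangle,\qquad
r_l(a,b)=\left\|\frac{X_l(a)}{\|X_l(a)\|}-\frac{X_l(b)}{\|X_l(b)\|}\right\|.
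$$

**The blocks.** For $r\in[0,2]$, let $Z,Z'$ be jointly Gaussian standard vectors in $\mathbb R^p$ with cross-covariance $cI$, where $c=1-r^2/2$. Put

$$
\delta=\|\psi(Z)-\psi(Z')\|,\qquad S(r)=\mathbb E\delta^2,\qquad \kappa(c)=\mathbb E\langle\psi(Z),\psi(Z')\rangle .
$$

A Lipschitz block has $S(r)=O(r^2)$. A jump is crossed with probability of order $r$, which motivates the following definition.

**Definition 1 (Jump block).** Let $\sigma,K>0$. We call $\psi$ a *$(\sigma,K)$-block* if $\mathbb E\|\psi(Z)\|^2=1$, $\mathbb E\|\psi(Z)\|^4\le K$, and for all $r\in[0,2]$,

$$
|S(r)-\sigma r|\le Kr^2,\qquad \mathbb E\delta^4\le Kr .
$$

**Definition 2 (Routed block).** Suppose $\mathbb E\|\psi(Z)\|^2=1$. Let $\mathrm{pat}$ be a map from $\mathbb R^p$ to a finite set of *patterns* that is constant on each open cell of a finite arrangement of affine hyperplanes. Suppose that, for some $K_0$,

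$$
\|\psi(z)-\psi(z')\|\le K_0(1+\|z\|+\|z'\|)^{K_0}\|z-z'\|\quad\text{whenever }\mathrm{pat}(z)=\mathrm{pat}(z').
$$

Let $\Gamma$ be the set of points that lie on exactly one hyperplane and have different patterns on its two sides. For $z\in\Gamma$, let $D(z)$ be the norm of the difference between the two one-sided limits of $\psi$. We call $\psi$ *routed* if $D>0$ on a subset of $\Gamma$ of positive surface measure. It is *strictly routed* if, in addition, $D>0$ almost everywhere on $\Gamma$.

With $\gamma_p$ the standard Gaussian density, a routed block has three constants:

$$
\sigma=\sqrt{\frac2\pi}\int_\Gamma D^2\gamma_p,\qquad
\lambda=\int_\Gamma\gamma_p,\qquad
\chi=\mathbb E\|\nabla\psi(Z)\|_F^2 . \tag{2}
$$

The gradient is taken inside the cells, where it exists almost everywhere.

**Lemma 1.** *A routed block is a $(\sigma,K)$-block, with $\sigma$ given by (2) and some finite $K$.*

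*Examples.*

- *Quantized activations.* Take $\psi(z)=m^{-1/2}(\phi(z_1),\dots,\phi(z_m))$, where $\phi$ is a step function with at least one and finitely many jumps, and $\mathbb E\phi(Z_1)^2=1$. This block is strictly routed, with $\mathrm{pat}=\psi$.

- *Top-$k$ MoE.* Let $1\le k<E$ and write $z=(s,z^1,\dots,z^E)$, with router scores $s\in\mathbb R^E$ and expert pre-activations $z^e\in\mathbb R^m$. Up to a normalizing constant, take
$$\psi(z)=m^{-1/2}\big(\mathbf 1\{e\in\mathrm{Top}_k(s)\}\,g_e(s)\,\phi(z^e)\big)_{e\le E}.$$
The gates $g_e$ may be constant, sigmoid, or a softmax over all scores or over the selected ones. With $\mathrm{pat}=\mathrm{Top}_k(s)$, this block is routed for every nonzero Lipschitz $\phi$, including ReLU. It is strictly routed if $\phi\neq0$ almost everywhere, as for GELU and SiLU.

In both examples, $\|\psi(Z)\|^2$ and $\delta^2$ are averages of $m$ terms, each distributed as in the case $m=1$. Hence $S$ does not depend on $m$. By Jensen's inequality, one pair $(\sigma,K)$ works for every hidden width $m$.

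## 4 Overview of Existing Results

### 4.1 Lipschitz blocks

The closest known result is the following. We state it for comparison and do not use it.

**Proposition 1 ([11]; uniform scaling in [10]).** *Consider the ReLU residual network without normalization, with one Gaussian matrix per block, $\sum_l\alpha_l^2=1$ and $Lh^2\to0$. The covariance of two fixed non-orthogonal inputs is within $C(n^{-1/2}+h+Lh^2)$ of the solution of an ODE, in $L_2$ and uniformly over layers.*

### 4.2 What changes with jumps

For (1), the candidate equation for the correlation is

$$
(1+t)\,\dot c_t=\kappa(c_t)-c_t . \tag{3}
$$

For a jump block, $\kappa(c)=1-\sigma\sqrt{(1-c)/2}+O(1-c)$. The infinite slope at $c=1$ is the obstruction identified in [3] for feedforward networks.

In (3), it destroys uniqueness: a solution can wait at $c=1$ for any length of time and then leave. For one fixed pair of inputs, the Lipschitz argument could be localized away from $c=1$. Its constants would blow up as $b\to a$, and it would not say which solution nearby inputs follow.

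We show that they leave at once if $\|a-b\|\gg h$. Under uniform scaling, they wait for a random time if $\|a-b\|\asymp h$.

## 5 Main Results: The Limit with Discontinuous Blocks

In the variables $r=\sqrt{2(1-c)}$ and $s=\log(1+t)$, equation (3) becomes

$$
\frac{dr}{ds}=B(r)-\frac r2,\qquad B(r)=\frac{S(r)}{2r},\qquad B(0)=\frac\sigma2 . \tag{4}
$$

**Lemma 2.** *For a $(\sigma,K)$-block and each $r_0\in[0,2)$, equation (4) has a unique solution $\Phi_s(r_0)$, $s\ge0$. It is continuous and strictly increasing in $r_0$, and at most $\max(r_0,\sqrt2)$. For $s>0$, the number $\nu(s)=\Phi_s(0)^2/2$ lies in $(0,1)$ and satisfies*

$$
\int_0^{\nu(s)}\frac{dz}{1-z-\kappa(1-z)}=s .
$$

Define the *noise fraction* and the *continuous kernel* by

$$
\nu_*=\nu(\log(1+T)),\qquad \mathcal K(a,b)=1-\tfrac12\,\Phi_{\log(1+T)}(\|a-b\|)^2 .
$$

Thus $\mathcal K(a,a)=1-\nu_*$, whereas $\mathbb Ef(a)^2=1$.

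### 5.1 Commutativity, down to the diagonal

**Theorem 1 (Joint limit).** *Let $\psi$ be a $(\sigma,K)$-block and let $r_*\in[\sqrt2,2)$. For inputs with $0<\|a-b\|\le r_*$, put $\bar r_t=\Phi_{\log(1+t)}(\|a-b\|)$ and $\bar q_t=(1+t)(1-\bar r_t^2/2)$. Then*

$$
\mathbb E\max_{l\le L}\Big(|r_l(a,b)-\bar r_{t_l}|+|q_l(a,b)-\bar q_{t_l}|\Big)
\le C\left(\frac1{\sqrt n}+\sqrt{h\log\frac1h}+\frac h{\|a-b\|}\right),
$$

*where $C$ depends only on $\sigma,K,T,r_*$.*

No relation between width, depth and hidden width is required. The inputs may approach each other as depth grows. As long as $\|a-b\|/h\to\infty$, two merging inputs end with correlation $1-\nu_*$, which is strictly less than one.

### 5.2 White noise

**Theorem 2 (Gaussian process plus white noise).** *Let $n\to\infty$ and $h\to0$ at any relative rate. The blocks may vary along the sequence, provided they are $(\sigma,K)$-blocks with the same $\sigma$, $K$ and $\kappa$.*

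1. *For distinct inputs $a_1,\dots,a_k$, no two of them antipodal, $(f(a_i))_i$ converges in law to $(\bar f(a_i)+\sqrt{\nu_*}\,g_i)_i$. Here $\bar f$ is centered Gaussian with covariance $\mathcal K$, and the $g_i$ are standard Gaussians independent of each other and of $\bar f$.*

2. *Let $\mu$ be a deterministic input distribution that varies along the sequence. Suppose that independent $b,b'\sim\mu$ satisfy $\|b-b'\|\to0$ and $h/\|b-b'\|\to0$ in probability. Then the law of $f(b)$ given all the weights converges to the random measure*
$$\mathcal N\big(\sqrt{1-\nu_*}\,g,\ \nu_*\big),\qquad g\sim\mathcal N(0,1),$$
*in the sense that the integral of every bounded continuous function converges in law.*

3. *Let $\hat f$ be any function on the sphere, possibly depending on all the weights, whose Lipschitz constant has a deterministic bound $o(1/h)$. For $a$ uniform on the sphere and independent of $(f,\hat f)$,*
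$$\liminf\ \mathbb E\big(f(a)-\hat f(a)\big)^2\ge\nu_* .$$

Part 2 concerns a single network. Fix its weights and jitter one input by a vanishing amount much larger than $h$. The output then has a Gaussian distribution whose variance does not depend on the size or shape of the jitter.

### 5.3 The critical scale

Let $y_1,\dots,y_k\in\mathbb R^d$ be distinct and let $g\sim\mathcal N(0,I_d)$. For disjoint nonempty index sets $I,J$, put

$$
\Lambda(I|J)=\mathbb E\,\mathrm{Leb}\big\{s\in\mathbb R:\ \text{the hyperplane }\langle g,\cdot\rangle=s\text{ separates }(y_i)_{i\in I}\text{ from }(y_j)_{j\in J}\big\}.
$$

**Definition 3 (Cutting process).** The cutting process is the continuous-time Markov chain on partitions of $\{1,\dots,k\}$ that starts from a single class and in which each class independently splits into parts $\{I,J\}$ at rate $\Lambda(I|J)$. We write $s_{ij}$ for the time at which $i$ and $j$ are separated.

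This is the partition of the points induced by an isotropic STIT tessellation [17]. Each $s_{ij}$ is exponential with rate $\sqrt{2/\pi}\,\|y_i-y_j\|$.

**Theorem 3 (Random tree limit).** *Fix a strictly routed block and take $\alpha_l^2=T/L$. Let the inputs $a_1,\dots,a_k$ depend on $L$, with $L(a_i-a_j)\to y_i-y_j$. Put*

$$
U(t)=\frac\lambda T\int_0^t(1+u)^{(\chi-1)/2}du,\qquad \tau_{ij}=\min\{T,U^{-1}(s_{ij})\},\qquad\tau_{ii}=T .
$$

*As $\min(n,L)\to\infty$,*

$$
\left(\frac{q_L(a_i,a_j)}{1+T}\right)_{i,j\le k}\ \longrightarrow\ \left(1-\nu\Big(\log\frac{1+T}{1+\tau_{ij}}\Big)\right)_{i,j\le k}\quad\text{in law.}
$$

The correlation of two inputs depends only on the depth at which the tree separates them. The limit is random although the width is infinite. In particular, the last term in Theorem 1 cannot be removed.

## 6 Practical Implications

**Quantization and depth.** The map $\Phi_s$ is strictly increasing. A scaled residual network therefore retains the geometry of its inputs at unlimited depth, even with binary activations. At the level of forward signal propagation, this confirms the possibility raised in [3]. The cost is the noise fraction $\nu_*$. For the sign activation, $\kappa(c)=\frac2\pi\arcsin c$ and $\sigma=4/\pi$, and $T=1$ gives $\nu_*\approx0.07$.

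**What controls the noise.** Equation (4) gives $\nu_*\sim\sigma^2T^2/8$ as $T\to0$. The noise is reduced by shrinking the total branch variance or the jumps in (2). Widening the residual stream or the experts leaves it unchanged.

**Derivatives do not detect it.** While two inputs at distance of order $1/L$ share their routes, their normalized distance changes only by the factor $(1+t)^{(\chi-1)/2}$ (Appendix D, Step 1). Local sensitivity is governed by $\chi$, whereas the noise is created by the jumps.

## 7 Outline of Proof Techniques

As in [10, 11], we write a residual increment as a scalar volatility times a fresh Gaussian vector, and we seek Gronwall bounds whose constants depend only on $\sum_l\alpha_l^2$.

We apply this to the distance $\rho_l=\|X_l(a)-X_l(b)\|$. The distance has a bounded drift that is positive at zero. Its linearization has an integrable singularity, so Gronwall's inequality still applies.

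The drift approximation fails when $\rho_l$ is smaller than one jump, or comparable to the difference between the two norms. The main task is to show that little depth is spent there. For this we use the area $\omega_l$ of the parallelogram spanned by the two states. For every block and every $n\ge5$, the process $1/\omega_l$ is a supermartingale. This is a discrete analogue of the behaviour of determinants of Wishart processes [4]. For a jump block and nearby states, it decreases in expectation by at least a constant times $\alpha_{l+1}^2/(\omega_l^2+h)$. This one inequality controls the depth spent at every scale.

For Theorem 3, we follow nearby inputs until their first different routing decision. That decision moves them from distance $L^{-1}$ to distance $L^{-1/2}$, where the estimate behind Theorem 1 takes over. Separated groups are then asymptotically never cut in the same layer, which produces the tree.

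## 8 Conclusion and Limitations

Residual networks with hard routing or quantized activations have a joint infinite width and depth limit. It contains a white-noise component, which is generated by a random tessellation at input scale $1/L$.

The results concern Gaussian initialization and do not cover training or attention layers. Theorem 3 keeps the block fixed, whereas Theorems 1 and 2 allow its hidden width to grow. We have not shown that the logarithm in Theorem 1 is necessary.

# Appendix

## A Blocks and the Limiting Flow

### A.1 Crossing estimates

The relation between Gaussian noise sensitivity and surface area is classical [14]. We need the following version, which contains Lemma 1.

**Lemma 3.** *Let $\psi$ be routed and let $\mathcal E=\{\mathrm{pat}(Z)=\mathrm{pat}(Z')\}$. As $r\to0$,*

$$
S(r)=\sigma r+O(r^2),\qquad \mathbb E\delta^4=O(r), \tag{5}
$$

$$
\mathbb E[\delta^2\mathbf 1_{\mathcal E}]=(\chi+o(1))r^2,\qquad \mathbb E[\delta^4\mathbf 1_{\mathcal E}]=O(r^4), \tag{6}
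$$

*and for each fixed $\eta>0$,*

$$
\mathbb P(\mathcal E^c,\ \delta\le\eta)\le r\int_\Gamma\mathbf 1\{D\le2\eta\}\gamma_p+o(r). \tag{7}
$$

*Proof.* Let $r\le1$. Write $Z=M+rV/2$ and $Z'=M-rV/2$, where $M=\sqrt{1-r^2/4}\,V_0$ and $V_0,V$ are independent standard Gaussian vectors. Let $P$ denote a polynomial in $\|V_0\|+\|V\|$ that may change from line to line. There are finitely many patterns, so $\psi$ and $D$ have polynomial growth.

The segment $[Z,Z']$ can meet a hyperplane only if $M$ is within $r\|V\|$ of it. Condition on $V$. Even after weighting by $P$, the probability of meeting some hyperplane is $O(r)$, and that of meeting two is $O(r^2)$. For two non-parallel hyperplanes, $M$ must lie in two transversal slabs. For two parallel ones, $r\|V\|$ must exceed their distance.

Fix a hyperplane $H$ with unit normal $e$. The segment meets $H$ at $Z^*=z$ exactly when $M=z+urV$ with $|u|\le1/2$. The map $(z,u)\mapsto M$ has Jacobian $r|\langle V,e\rangle|$. Replacing the density of $M$ at $z+urV$ by $\gamma_p(z)$ gives an error whose integral over $H$, against any polynomial weight, is at most $r$ times a polynomial in $\|V\|$. Hence, for measurable $\varphi$ of polynomial growth,

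$$
\mathbb E\big[\varphi(Z^*);\ [Z,Z']\text{ meets }H\big]=r\sqrt{2/\pi}\int_H\varphi\,\gamma_p+O(r^2). \tag{8}
$$

On $\mathcal E$ we have $\delta\le rP$. On $\mathcal E^c$, if only one hyperplane is met, then $Z^*\in\Gamma$ and $|\delta-D(Z^*)|\le rP$. Apply (8) with $\varphi=D^2\mathbf 1_\Gamma$, $D^4\mathbf 1_\Gamma$ and $\mathbf 1\{D\le2\eta\}\mathbf 1_\Gamma$, and note that $\mathbb P(rP>\eta)=o(r)$. This gives (5) and (7).

Almost surely, $V_0$ lies in an open cell and, by Rademacher's theorem, $\psi$ is differentiable there. So $\delta\mathbf 1_{\mathcal E}/r\to\|\nabla\psi(V_0)V\|$. Domination by $P$ gives (6). ∎

Lemma 1 follows from (5), after increasing $K$ to cover $r$ bounded away from zero.

### A.2 The flow

From here to the end of Appendix C, $\psi$ is a $(\sigma,K)$-block. The positive constants $C,c_1$ depend only on $\sigma,K,T,r_*$ and may change from line to line.

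The Hermite expansion of $\psi$ gives $\kappa(c)=\sum_{j\ge0}a_jc^j$, with $a_j\ge0$ and $\sum_ja_j=1$. Also $S(r)=2(1-\kappa(1-r^2/2))$. Thus $S$ is nondecreasing on $[0,\sqrt2]$. Together with Definition 1, this gives

$$
S(r)\le Cr\ \text{ on }[0,2],\qquad S(r)\ge c_1r\ \text{ on }[0,1]. \tag{9}
$$

*Proof of Lemma 2.* The function $F(r)=B(r)-r/2$ is continuous on $[0,2)$ and smooth on $(0,2)$, with $F(0)=\sigma/2>0$. For $c\in[-1,0]$ we have $c^j\ge c$ for all $j$, so $\kappa(c)\ge c$. Hence $F\le0$ on $[\sqrt2,2)$.

Solutions from $r_0>0$ are therefore unique, global, bounded away from zero and at most $\max(r_0,\sqrt2)$. The solution from $0$ is determined by $\int_0^{\Phi_s(0)}du/F(u)=s$. It never reaches the first zero of $F$, which lies in $(0,\sqrt2]$. Substituting $z=u^2/2$ gives the stated integral.

Continuity and strict monotonicity in $r_0>0$ are standard. They extend to $r_0=0$ through the identity $\Phi_s(\Phi_u(0))=\Phi_{s+u}(0)$. ∎

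Since $F\ge\sigma/4$ on an interval $[0,c_1]$, we also have

$$
\Phi_s(r_0)\ge\Phi_s(0)\ge c_1s\qquad\text{for }0\le s\le\log(1+T). \tag{10}
$$

**Lemma 4.** *The function $B$ is bounded by $C$. For $r\in[0,2]$ and $\bar r\in(0,r_*]$,*

$$
|B(r)-B(\bar r)|\le C\,|r-\bar r|/\sqrt{\bar r}.
$$

*Proof.* Boundedness follows from (9). The function $\tilde S(x)=S(\sqrt x)$ is concave on $[0,2]$ by the Hermite expansion, and $|\tilde S(x)-\sigma\sqrt x|\le Kx$.

For $0<x\le1$, concavity places $\tilde S'(x)$ between the forward and backward difference quotients with step $\eta=x^{5/4}/2$. Both equal

$$
\frac{\sigma}{2\sqrt x}+O(\eta x^{-3/2}+x/\eta)=\frac\sigma{2\sqrt x}+O(x^{-1/4}).
$$

Therefore $B'(r)=\tilde S'(r^2)-\tilde S(r^2)/(2r^2)=O(r^{-1/2})$ on $(0,1]$.

On $[1,1+r_*/2]$, the correlation $c$ stays away from $\pm1$. So $|\kappa'(c)|\le\sup_{j\ge1}j|c|^{j-1}\le C$ and $|B'|\le C$ there.

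Integration gives $|B(r)-B(\bar r)|\le C|\sqrt r-\sqrt{\bar r}|$ for $r\le1+r_*/2$, which implies the claim for these $r$. For larger $r$, we have $|r-\bar r|\ge1-r_*/2$, and boundedness suffices. ∎

## B Depth-Uniform Estimates: The Area Process

Let $n\ge5$. We run (1) from a layer $l_0$, starting at two deterministic linearly independent states. Denote the trajectories by $x_l,x'_l$ and the filtration of the weights by $\mathcal F_l$. Write $\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal F_l]$ and

$$
R_l=\|x_l\|,\quad R'_l=\|x_l'\|,\quad \bar R_t=\sqrt{1+t},\quad \rho_l=\|x_l-x_l'\|,\quad \omega_l=\|x_l\wedge x'_l\|,
$$

$$
\zeta_l=\max_{l_0\le j\le l}\max\big(|R_j-\bar R_{t_j}|,\ |R_j'-\bar R_{t_j}|\big).
$$

Here $\|x\wedge x'\|^2=\|x\|^2\|x'\|^2-\langle x,x'\rangle^2$. With $r_l$ the distance between the normalized states, elementary geometry gives

$$
\rho_l^2=(R_l-R'_l)^2+R_lR_l'r_l^2,\qquad
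\omega_l\le\min(R_l\rho_l,\ R_lR_l'r_l),\qquad
|r_l-\rho_l/\bar R_{t_l}|\le2\zeta_l. \tag{11}
$$

Let $\psi,\psi'$ be the two block outputs in layer $l+1$. Given $\mathcal F_l$, they have the law of $(\psi(Z),\psi(Z'))$ with $r=r_l$. In particular, they are exchangeable. With $\delta_{l+1}=\|\psi-\psi'\|$,

$$
x_{l+1}-x'_{l+1}=x_l-x_l'+\alpha_{l+1}\delta_{l+1}G_{l+1}/\sqrt n, \tag{12}
$$

where $G_{l+1}\sim\mathcal N(0,I_n)$ is independent of $(\mathcal F_l,A_{l+1})$. Indeed, take $G_{l+1}=W_{l+1}(\psi-\psi')/\delta_{l+1}$, or the first column of $W_{l+1}$ if $\delta_{l+1}=0$.

### B.1 Norms and distances

**Lemma 5.** *If $\zeta_{l_0}\le1/2$, then $\mathbb E\zeta_L^2\le C(\zeta_{l_0}^2+n^{-1}+h)$. For trajectories started from the random input layer, $\mathbb E\zeta_L^2\le C(n^{-1}+h)$.*

*Proof.* The process $R_l^2-1-t_l$ is a martingale. Its increments have the form

$$
2\alpha_{l+1}\|\psi\|\langle x_l,G\rangle/\sqrt n+\alpha_{l+1}^2\big(\|\psi\|^2\|G\|^2/n-1\big),
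$$

with $G$ a fresh standard Gaussian vector. Since $\mathbb ER_l^2\le C$, their second moments are at most $C(\alpha_{l+1}^2/n+\alpha_{l+1}^4)$. Apply Doob's inequality and $|R_l-\bar R_{t_l}|\le|R_l^2-1-t_l|$. For the input layer, use $\mathbb E(R_0^2-1)^2=2/n$. ∎

**Lemma 6.** *On $\{\zeta_l\le1/2\}$, with $\alpha=\alpha_{l+1}$,*

$$
\Big|\mathbb E_l\rho_{l+1}-\rho_l-\alpha^2B(r_l)\frac{r_l}{\rho_l}\Big|\le C\alpha^2\Big(\frac1n+\min\Big(1,\frac h{\rho_l^2}\Big)\Big),
$$

$$
\mathbb E_l(\rho_{l+1}-\rho_l)^2\le C\alpha^2\Big(\frac1n+\min\Big(\sqrt h,\frac h{\rho_l}\Big)\Big).
$$

*Proof.* Write $\rho=\rho_l$, $u=\alpha\delta_{l+1}$ and $\tilde\rho=\sqrt{\rho^2+u^2}$. Condition first on $(\mathcal F_l,A_{l+1})$. By (12), $\rho_{l+1}^2$ has mean $\tilde\rho^2$ and variance $(4\rho^2u^2+2u^4)/n\le4u^2\tilde\rho^2/n$. Under this conditioning,

$$
2\tilde\rho\,(\tilde\rho-\mathbb E\rho_{l+1})=\mathbb E(\rho_{l+1}-\tilde\rho)^2\le\frac{\operatorname{Var}(\rho_{l+1}^2)}{\tilde\rho^2}\le\frac{4u^2}n .
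$$

Moreover,

$$
0\le\frac{u^2}{2\rho}-(\tilde\rho-\rho)\le\min\Big(\frac{u^2}{\rho},\frac{u^4}{\rho^3}\Big),\qquad
(\tilde\rho-\rho)^2\le\min\Big(u^2,\frac{u^4}{\rho^2}\Big).
$$

Now average over $A_{l+1}$. We have $\mathbb E_lu^2/(2\rho)=\alpha^2B(r_l)r_l/\rho$. By (11), $r_l\le2\rho$, so $\mathbb E_l\delta_{l+1}^2$ and $\mathbb E_l\delta_{l+1}^4$ are at most $C\min(1,\rho)$. Both bounds follow, using $\min(\rho,\alpha^2/\rho)\le\min(\sqrt h,h/\rho)$ for the second. ∎

### B.2 The inverse area is a supermartingale

**Lemma 7.** *Let $x,x'\in\mathbb R^n$ be linearly independent, let $\xi,\xi'\in\mathbb R^N$, and let $W$ be an $n\times N$ standard Gaussian matrix. Put $x_+=x+W\xi/\sqrt n$, $x_+'=x'+W\xi'/\sqrt n$ and*

$$
Q=\|x'\|^2\|\xi\|^2+\|x\|^2\|\xi'\|^2-2\langle x,x'\rangle\langle\xi,\xi'\rangle .
$$

*Then $Q\ge0$ and $\ \mathbb E\|x_+\wedge x_+'\|^{-1}\le\big(\|x\wedge x'\|^2+Q/10\big)^{-1/2}$.*

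*Proof.* We first show that, for $y\in\mathbb R^j$, $j\ge3$ and $g\sim\mathcal N(0,I_j)$,

$$
\mathbb E\|y+\beta g\|^{-1}\le\big(\|y\|^2+(j-3)\beta^2\big)^{-1/2}. \tag{13}
$$

We may assume $\beta\neq0$. Use $\|y\|^{-1}=\pi^{-1/2}\int_0^\infty u^{-1/2}e^{-u\|y\|^2}du$ and

$$
\mathbb Ee^{-u\|y+\beta g\|^2}=(1+2u\beta^2)^{-j/2}\exp\Big(-\frac{u\|y\|^2}{1+2u\beta^2}\Big).
$$

The substitution $w=u/(1+2u\beta^2)$ turns the left side of (13) into

$$
\pi^{-1/2}\int_0^{1/(2\beta^2)}w^{-1/2}(1-2w\beta^2)^{(j-3)/2}e^{-w\|y\|^2}dw .
$$

The bound $1-2w\beta^2\le e^{-2w\beta^2}$ proves (13).

Let $\Sigma_x,\Sigma_\xi$ be the Gram matrices of the two pairs. Then $Q=\det(\Sigma_x)\operatorname{tr}(\Sigma_x^{-1}\Sigma_\xi)$. Multiplying both pairs on the right by an invertible $2\times2$ matrix $M$ multiplies both areas by $|\det M|$, and $Q$ by $(\det M)^2$. So we may assume that $\Sigma_x=I$ and $\Sigma_\xi=\operatorname{diag}(s_1,s_2)$, with $s_1\ge s_2\ge0$. Then $Q=s_1+s_2$, and $x_+,x_+'$ are independent.

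Condition on $x_+$ and apply (13) to the projection of $x_+'$ on $x_+^\perp$. This gives

$$
\mathbb E\big[\|x_+\wedge x'_+\|^{-1}\mid x_+\big]\le\|x_+\wedge x'\|^{-1}.
$$

The right side is the inverse norm of the projection of $x_+$ on $(x')^\perp$. By (13), its mean is at most $(1+(n-4)s_1/n)^{-1/2}\le(1+Q/10)^{-1/2}$. ∎

Thus $\omega_l>0$ almost surely, and $1/\omega_l$ is a supermartingale.

### B.3 Depth spent near the diagonal

Call a layer $l<L$ *close* if $\zeta_l\le1/2$ and $r_l\le1$. Put $o_l=\alpha_{l+1}^2\mathbf 1\{l\text{ is close}\}$.

**Lemma 8.** *For every $j\ge l_0$ and $y\ge\sqrt h$,*

$$
\mathbb E\sum_{l\ge l_0}o_l\mathbf 1\{\omega_l\le\sqrt h\}\le\frac{Ch}{\omega_{l_0}},\qquad
\mathbb E_j\sum_{l\ge j}o_l\mathbf 1\{y<\omega_l\le2y\}\le Cy . \tag{14}
$$

*Proof.* Let $l$ be close. Drop its index and write $\alpha=\alpha_{l+1}$, $\delta=\delta_{l+1}$. The correlation $c=1-r^2/2$ is at least $1/2$. In Lemma 7, with $\xi=\alpha\psi$ and $\xi'=\alpha\psi'$,

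$$
Q/\alpha^2=c\,\|R'\psi-R\psi'\|^2+(1-c)\big(R'^2\|\psi\|^2+R^2\|\psi'\|^2\big)\ge\tfrac12\|R'\psi-R\psi'\|^2 .
$$

The triangle inequality gives

$$
\|R'\psi-R\psi'\|+\|R'\psi'-R\psi\|\ge(R+R')\delta\ge\delta,
$$

and the two terms on the left have the same conditional law. Since $1-(1+u)^{-1/2}\ge\frac14\min(1,u)$ for $u\ge0$, Lemma 7 yields

$$
\frac1{\omega_l}-\mathbb E_l\frac1{\omega_{l+1}}
\ge\frac{c_1}{\omega_l}\,\mathbb E_l\min\Big(1,\frac{\alpha^2\delta^2}{\omega_l^2}\Big)
\ge\frac{c_1}{\omega_l}\min\Big(1,\frac{\alpha^2}{\omega_l^2}\Big)\,\mathbb E_l\min(1,\delta^2).
$$

By Cauchy–Schwarz, (9) and Definition 1,

$$
\mathbb E_l\min(1,\delta^2)\ge\frac{(\mathbb E_l\delta^2)^2}{\mathbb E_l\delta^2+\mathbb E_l\delta^4}\ge c_1r_l .
$$

Also $\omega_l\le Cr_l$ by (11). So the expected decrease of $1/\omega_l$ is at least $c_1o_l/(\omega_l^2+h)$. This holds for layers that are not close as well, since then $o_l=0$.

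Summing from any stopping time $\tau\le L$ gives

$$
\mathbb E\Big[\sum_{l\ge\tau}\frac{o_l}{\omega_l^2+h}\ \Big|\ \mathcal F_\tau\Big]\le\frac C{\omega_\tau}.
$$

Taking $\tau=l_0$ proves the first claim. For the second, start at the first $l\ge j$ with $y<\omega_l\le2y$. If there is none, the sum is zero. Otherwise $1/\omega_\tau\le1/y$, and $\omega_l^2+h\le5y^2$ in every term of the sum. ∎

**Lemma 9.** *With sums taken over the layers $l_0\le l<L$ for which $\zeta_l\le1/2$, put*

$$
\mathcal S_1=\sum_l\alpha_{l+1}^2\min\Big(1,\frac{\zeta_l^2+h}{\rho_l^2}\Big),\qquad
\mathcal S_2=\sum_l\alpha_{l+1}^2\min\Big(\sqrt h,\frac h{\rho_l}\Big).
$$

*Then*

$$
\mathbb E\mathcal S_1\le C\Big(\mathbb E\zeta_L+\sqrt h+\frac h{\omega_{l_0}}\Big),\qquad
\mathbb E\mathcal S_2\le C\Big(h\log\frac1h+\frac{h^2}{\omega_{l_0}^2}\Big).
$$

*Proof.* If $r_l>1$, then $\rho_l\ge1/2$ by (11). These layers contribute at most $C(\zeta_L+h)$ to $\mathcal S_1$ and $Ch$ to $\mathcal S_2$.

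By (14), close layers with $\omega_l\le\sqrt h$ contribute in expectation at most $Ch/\omega_{l_0}$ to $\mathcal S_1$. They contribute at most $Ch^{3/2}/\omega_{l_0}\le C(h+h^2/\omega_{l_0}^2)$ to $\mathcal S_2$.

Split the other close layers into shells $y<\omega_l\le2y$, where $y=2^i\sqrt h$ and $i\ge0$. Since $\omega_l\le C$, there are at most $C\log(1/h)$ shells. In each shell, $\rho_l\ge c_1y$ by (11). So each shell contributes at most $Ch$ to $\mathbb E\mathcal S_2$.

For $\mathcal S_1$, fix a shell and put $m_l=\min(1,(\zeta_l^2+h)/y^2)$, with $m_{l_0-1}=0$. This process is adapted and nondecreasing. Summation by parts and (14) give

$$
\mathbb E\sum_lm_l\,o_l\mathbf 1\{y<\omega_l\le2y\}
=\mathbb E\sum_j(m_j-m_{j-1})\,\mathbb E_j\sum_{l\ge j}o_l\mathbf 1\{y<\omega_l\le2y\}
\le Cy\,\mathbb Em_L .
$$

Finally, the sum of $y\min(1,u^2/y^2)$ over the shells is at most $4u$. Apply this with $u=\sqrt{\zeta_L^2+h}$. ∎

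## C The Joint Limit

### C.1 Comparison with the flow

**Proposition 2.** *In the setting of Appendix B, let $\bar r\in[0,r_*]$. For $t\ge t_{l_0}$, put $\bar r_t=\Phi_{\log((1+t)/(1+t_{l_0}))}(\bar r)$. Then*

$$
\mathbb E\max_{l_0\le l\le L}|r_l-\bar r_{t_l}|\le C\Big(|r_{l_0}-\bar r|+\zeta_{l_0}+\frac1{\sqrt n}+\sqrt{h\log\frac1h}+\frac h{\omega_{l_0}}\Big).
$$

*Proof.* The left side is at most $2$, so we may assume $\zeta_{l_0}\le1/2$. Let $\tau$ be the first layer with $\zeta_l>1/2$, or $L$ if there is none. Put $\bar\rho_t=\bar R_t\bar r_t$ and $e_l=|\rho_l-\bar\rho_{t_l}|$. By (4),

$$
\frac{d\bar\rho_t}{dt}=\frac{B(\bar r_t)}{\bar R_t}.
$$

*The Gronwall weights.* Let $\theta_l=(t_{l+1}-t_{l_0})^{-1/2}$, so that $\sum_l\alpha_{l+1}^2\theta_l\le2\sqrt T$. For every $r\in[0,2]$,

$$
|B(r)-B(\bar r_{t_l})|\le C\theta_l\big(|r-\bar r_{t_l}|+\sqrt h\big). \tag{15}
$$

Indeed, if $t_l-t_{l_0}\ge h$, then (10) gives $\bar r_{t_l}\ge c_1\theta_l^{-2}$, and Lemma 4 applies. Otherwise $\theta_l\sqrt h\ge2^{-1/2}$, and it suffices that $B$ is bounded.

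Since $\bar r_t$ is $C$-Lipschitz in $t$, (15) also gives

$$
\Big|\bar\rho_{t_{l+1}}-\bar\rho_{t_l}-\alpha_{l+1}^2\frac{B(\bar r_{t_l})}{\bar R_{t_l}}\Big|\le C\alpha_{l+1}^2\theta_l\sqrt h . \tag{16}
$$

*The drift.* Let $l<\tau$. By (11),

$$
\frac{r_l}{\rho_l}=\frac1{\sqrt{R_lR'_l}}\sqrt{1-\frac{(R_l-R_l')^2}{\rho_l^2}},
\qquad\text{so}\qquad
\Big|\frac{r_l}{\rho_l}-\frac1{\bar R_{t_l}}\Big|\le C\Big(\zeta_l+\min\Big(1,\frac{\zeta_l^2}{\rho_l^2}\Big)\Big).
$$

Also $|r_l-\bar r_{t_l}|\le e_l+2\zeta_l$. Together with (15), this yields

$$
\Big|B(r_l)\frac{r_l}{\rho_l}-\frac{B(\bar r_{t_l})}{\bar R_{t_l}}\Big|
\le C\theta_l(e_l+\zeta_l+\sqrt h)+C\min\Big(1,\frac{\zeta_l^2}{\rho_l^2}\Big). \tag{17}
$$

*Summation.* Define the martingale $M_l=\sum_{l_0\le j<\min(l,\tau)}(\rho_{j+1}-\mathbb E_j\rho_{j+1})$. Lemma 6, (16) and (17) show that, for $l\le\tau$,

$$
e_l\le\mathcal R+C\sum_{l_0\le j<l}\alpha_{j+1}^2\theta_je_j,
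\qquad
\mathcal R=e_{l_0}+\max_l|M_l|+C\big(n^{-1}+\zeta_L+\sqrt h+\mathcal S_1\big).
$$

The discrete Gronwall inequality gives $\max_{l\le\tau}e_l\le e^{2C\sqrt T}\mathcal R$.

By Doob's inequality and Lemma 6, $\mathbb E\max_lM_l^2\le C(n^{-1}+\mathbb E\mathcal S_2)$. By (11), $e_{l_0}\le C(|r_{l_0}-\bar r|+\zeta_{l_0})$. Lemmas 5 and 9 now bound $\mathbb E\mathcal R$ by the right side of the proposition.

On $\{\zeta_L\le1/2\}$, we have $\tau=L$ and $|r_l-\bar r_{t_l}|\le e_l+2\zeta_L$. The complementary event contributes at most $2\,\mathbb P(\zeta_L>1/2)\le4\,\mathbb E\zeta_L$. ∎

### C.2 Proof of Theorem 1

Since $q_l=R_lR_l'(1-r_l^2/2)$,

$$
|q_l-\bar q_{t_l}|\le C\big(\zeta_L+\zeta_L^2+|r_l-\bar r_{t_l}|\big).
$$

The proof of Lemma 5 holds for every $n$. It therefore suffices to bound the error in $r_l$, and this is trivial if $n<5$.

For $n\ge5$, condition on $W_{in}$ and apply Proposition 2 with $l_0=0$ and $\bar r=\|a-b\|$. We have $\mathbb E\zeta_0+\mathbb E|r_0-\bar r|\le Cn^{-1/2}$. By Gram–Schmidt,

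$$
\omega_0\overset{d}{=}\bar r\sqrt{1-\bar r^2/4}\ \frac{\|g\|\,\|g'\|}{n},
$$

where $g,g'$ are independent standard Gaussian vectors of dimensions $n$ and $n-1$. By (13) with $y=0$, we get $\mathbb E\omega_0^{-1}\le C/\bar r$. Averaging over $W_{in}$ completes the proof. ∎

### C.3 Proof of Theorem 2

Given the hidden weights, $f$ is a centered Gaussian process with covariance $q_L/(1+T)$.

*Part 1.* By Theorem 1 and Lemma 5, the covariance matrix converges in probability to $\mathcal K(a_i,a_j)+\nu_*\mathbf 1\{i=j\}$. It remains to check that $\mathcal K$ is itself positive semidefinite on these points. Replace each $a_i$ by $J$ distinct nearby points and divide its coefficient equally among them. The limiting quadratic form is nonnegative. Let the new points tend to $a_i$, and then let $J\to\infty$. The diagonal term vanishes, and continuity of $\mathcal K$ gives the claim.

*Part 2.* Let $b_1,\dots,b_k$ be independent samples from $\mu$. By Theorem 1, $q_L(b_i,b_j)/(1+T)\to1-\nu_*$ in probability for $i\ne j$. So, for bounded continuous $\varphi$,

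$$
\mathbb E\Big(\int\varphi(f)\,d\mu\Big)^k=\mathbb E\prod_{i\le k}\varphi(f(b_i))\longrightarrow\mathbb E\prod_{i\le k}\varphi\big(\sqrt{1-\nu_*}\,g+\sqrt{\nu_*}\,g_i\big).
$$

The limit is the $k$-th moment of the integral of $\varphi$ against the stated random measure. For uniformly bounded variables, convergence of all moments implies convergence in law.

*Part 3.* Let $M\ge1$ bound the Lipschitz constant of $\hat f$, with $Mh\to0$. Put $\varepsilon=\sqrt{h/M}$, so that $M\varepsilon\to0$ and $h/\varepsilon\to0$. Let $P$ be the operator that averages over spherical caps of radius $\varepsilon$. It is self-adjoint on $L_2(\mathbb S^{d-1})$ with the uniform probability measure.

We have $\mathbb E\|f\|^2=1$ and $|\mathbb Ef(a)f(b)|\le1$. Theorem 1 and bounded convergence give

$$
\mathbb E\langle f,Pf\rangle\to1-\nu_*,\qquad\mathbb E\|Pf\|^2\to1-\nu_* .
$$

Thus $e=f-Pf$ satisfies $\mathbb E\|e\|^2\to\nu_*$ and $\mathbb E\langle f,e\rangle\to\nu_*$. Moreover,

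$$
|\langle\hat f,e\rangle|=|\langle\hat f-P\hat f,f\rangle|\le M\varepsilon\|f\| .
$$

Hence $\mathbb E\langle f-\hat f,e\rangle\to\nu_*$, and Cauchy–Schwarz gives $\liminf\mathbb E\|f-\hat f\|^2\ge\nu_*$. ∎

## D The Critical Scale: Proof of Theorem 3

We work along any sequence with $\min(n,L)\to\infty$, and write $\alpha^2=T/L$. Constants may now depend on the block and on the points $y_i$. The notation $o_P(1)$ means convergence to zero in probability, uniformly over the layers under consideration. By Lemma 5, $\zeta_L=o_P(1)$ for every pair of inputs.

In Steps 1 and 2 we fix a pair $i\neq j$ and put $y=\|y_i-y_j\|$. Let $\ell=\ell_{ij}$ be the first layer in which their patterns differ, with $\ell=\infty$ if there is none.

### Step 1: Before separation

We claim that

$$
Lr_l=y\,(1+t_l)^{(\chi-1)/2}+o_P(1)\qquad\text{for }l<\ell,\ l\le L. \tag{18}
$$

Fix $M>y(1+T)^{\chi/2}$. Let $\vartheta$ be the first layer with $L\rho_l>M$ or $\zeta_l>1/2$, with $\vartheta=\infty$ if there is none. Put $w_l=R_l^2-R_l'^2$.

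At the input layer, $L\rho_0\to y$ in probability. Since $a_i-a_j$ is orthogonal to $a_i+a_j$, we also have $\mathbb Ew_0^2\le C/(nL^2)$.

Suppose $l<\min(\ell,\vartheta)$, so that $r_l\le2M/L$. Let $J$ be the indicator that the two patterns agree in layer $l+1$. It depends only on $(\mathcal F_l,A_{l+1})$. By (6) and (12),

$$
\mathbb E_l\big[J(\rho_{l+1}^2-\rho_l^2)\big]=\alpha^2(\chi+o(1))r_l^2,\qquad
\mathbb E_l\big[J(\rho_{l+1}^2-\rho_l^2)^2\big]\le\frac C{L^4}\Big(\frac{\alpha^2}n+\alpha^4\Big).
$$

Next, with $W=W_{l+1}$,

$$
w_{l+1}-w_l=\frac{2\alpha}{\sqrt n}\big\langle W,\ x_l\psi^\top-x_l'\psi'^\top\big\rangle_F+\frac{\alpha^2}n\big\langle W(\psi-\psi'),\,W(\psi+\psi')\big\rangle .
$$

Exchangeability of the two block inputs gives

$$
\mathbb E_l[J(w_{l+1}-w_l)]=\alpha^2\,\mathbb E_l\big[J(\|\psi\|^2-\|\psi'\|^2)\big]=0 .
$$

By (6) and Cauchy–Schwarz, the conditional second moment of $J(w_{l+1}-w_l)$ is at most $CL^{-2}(\alpha^2/n+\alpha^4)$.

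Sum these two kinds of increments over $l<\min(\ell,\vartheta)$ and apply Doob's inequality to the martingale parts. Up to any layer $l$ with $l<\ell$ and $l\le\vartheta$, all the indicators equal one and the sums telescope. For such $l$,

$$
Lw_l=o_P(1),\qquad L^2\rho_l^2=y^2+\chi\alpha^2\sum_{u<l}L^2r_u^2+o_P(1).
$$

By (11) and the first relation, $L^2r_u^2=L^2\rho_u^2/(1+t_u)+o_P(1)$. The second relation is therefore a perturbed Euler scheme for $\dot z=\chi z/(1+t)$. Gronwall's inequality gives

$$
L^2\rho_l^2=y^2(1+t_l)^\chi+o_P(1).
$$

By the choice of $M$, this implies $\mathbb P(\vartheta<\ell)\to0$, and (18) follows.

### Step 2: At and after separation

We work on $\{\ell\le L\}$. Summing (7) over the layers gives

$$
\limsup\ \mathbb P\big(\ell\le\min(L,\vartheta),\ \delta_\ell\le\eta\big)\le2M\int_\Gamma\mathbf 1\{D\le2\eta\}\gamma_p .
$$

The right side tends to zero with $\eta$, because the block is strictly routed. So $1/\delta_\ell$ is bounded in probability.

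Since $\sum_l\mathbb E\|x_l-x_{l-1}\|^4\le Ch$, all increments of both trajectories are $o_P(1)$. In particular, $r_\ell=o_P(1)$.

The event $\{\ell=l\}$ is determined by $(\mathcal F_{l-1},A_l)$. Hence $G_\ell$ in (12) is standard Gaussian and independent of $x_{\ell-1}$. It follows that $\|x_\ell\wedge G_\ell\|/\sqrt n\ge1-o_P(1)$. By (12),

$$
\omega_\ell=\|x_\ell\wedge(x_\ell-x'_\ell)\|\ge\alpha\delta_\ell\frac{\|x_\ell\wedge G_\ell\|}{\sqrt n}-R_\ell\rho_{\ell-1}.
$$

The first term is at least of order $L^{-1/2}$ and the second is of order $L^{-1}$, in probability. Thus $\omega_\ell\ge L^{-2/3}$ outside an event of vanishing probability. This has two consequences.

First, the maximal inequality for the supermartingale $1/\omega_l$ gives

$$
\mathbb P\Big(\ell\le L,\ \min_{\ell\le l\le L}\omega_l<L^{-3/4}\Big)\le L^{-1/12}+o(1)\to0 . \tag{19}
$$

Second, the weights after layer $\ell$ are fresh. We may apply Proposition 2 conditionally on $\mathcal F_\ell$, with $l_0=\ell$ and $\bar r=0$. Since $h/\omega_\ell=o_P(1)$,

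$$
r_L=\Phi_{\log((1+T)/(1+t_{\min(\ell,L)}))}(0)+o_P(1). \tag{20}
$$

By (18), this formula also holds on $\{\ell=\infty\}$.

### Step 3: The joint law of the separation layers

Let $\Pi_l$ be the partition in which $i$ and $j$ share a class when $l<\ell_{ij}$. By (18) and (19), there is a deterministic $\varepsilon\to0$ such that, with probability tending to one, every layer $l$ is *good* in the following sense:

- $\zeta_l\le1/2$ for all pairs;
- (18) holds with error at most $\varepsilon$ for pairs in the same class of $\Pi_l$;
- $\omega_l\ge L^{-3/4}$ for pairs in different classes.

We compute the law of $\Pi_{l+1}$ given $\mathcal F_l$ at a good layer. All error terms below are uniform over good layers.

Let $u_i$ be the normalized states and let $Z_i=A_{l+1}u_i$. Choose a base index $o$ in each class. Let $\eta=C'(\log L)/L$, with $C'$ large. By Gaussian tail bounds, $\|Z_i-Z_o\|\le\eta/4$ within every class, except with probability $o(1/L)$.

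*Only one cut occurs.* Say that a class is *near* a hyperplane if $Z_o$ is within $\eta$ of it. One class is near two different hyperplanes with probability $O(\eta^2)$.

For two classes with base indices $o,o'$, and any unit vectors $e,e'$, the pair $(\langle e,Z_o\rangle,\langle e',Z_{o'}\rangle)$ has density at most

$$
C\big(1-\langle u_o,u_{o'}\rangle^2\big)^{-1/2}\le CL^{3/4}.
$$

So both classes are near hyperplanes with probability $O(\eta^2L^{3/4})=o(1/L)$. Outside these events, at most one class is near a hyperplane, and it is near only one.

*The rate of each cut.* Fix a class and a hyperplane $H=\{z:\langle e,z\rangle=\beta\}$, with $\|e\|=1$. Write

$$
Z_o=z+se\quad(z\in H),\qquad \xi_i=\big\langle e,\ A_{l+1}(u_i-\langle u_i,u_o\rangle u_o)\big\rangle .
$$

The variables $z$, $s$ and $(\xi_i)_i$ are independent. On $[-\eta,\eta]$, the density of $s$ is $\gamma_1(\beta)+o(1)$. Since $1-\langle u_i,u_o\rangle=O(L^{-2})$, the signed distance from $Z_i$ to $H$ is $s+\xi_i+O(L^{-2})$ when $|s|\le\eta$.

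If the class is near $H$ only, it splits exactly when $z\in\Gamma$ and its points lie on both sides of $H$. It then splits by side. The probability of a split into $\{I,J\}$ through $H$ is therefore

$$
\gamma_1(\beta)\,\mathbb P(z\in\Gamma)\ \mathbb E\,\mathrm{gap}_{I,J}(\xi)+o(1/L),
$$

where

$$
\mathrm{gap}_{I,J}(\xi)=\big(\min_I\xi-\max_J\xi\big)_++\big(\min_J\xi-\max_I\xi\big)_+ .
$$

The factors $\gamma_1(\beta)\mathbb P(z\in\Gamma)=\int_{\Gamma\cap H}\gamma_p$ sum to $\lambda$ over the hyperplanes. By polarization and goodness, the centered Gaussian vector $L\xi$ has covariance

$$
(1+t_l)^{\chi-1}\langle y_i-y_o,\ y_j-y_o\rangle+o(1).
$$

The gap is Lipschitz and positively homogeneous, and $\Lambda(I|J)$ is its mean at the vector $(\langle g,y_i-y_o\rangle)_i$. Hence the class splits into $\{I,J\}$, with no other change in the partition, with conditional probability

$$
\frac\lambda L\,(1+t_l)^{(\chi-1)/2}\,\Lambda(I|J)+o(1/L). \tag{21}
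$$

Every other change of partition has conditional probability $o(1/L)$.

*Conclusion.* Couple $\Pi$, layer by layer and maximally, with the finite Markov chain whose splitting probabilities are the main terms in (21). The coupling fails with probability at most $L\cdot o(1/L)$ plus the probability that some layer is not good. This tends to zero.

In the time variable $t_l=lT/L$, that chain converges to the cutting process run with clock $U$. Indeed, it has at most $k-1$ jumps, and its survival probabilities between jumps converge by Riemann summation. Therefore

$$
\big(t_{\min(\ell_{ij},L)}\big)_{i\ne j}\longrightarrow(\tau_{ij})_{i\ne j}\quad\text{in law.}
$$

Finally, $q_L/(1+T)=1-r_L^2/2+o_P(1)$. The theorem follows from (20) and the continuity of $\nu$. ∎
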